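\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\T}{\mathbb T}
\newcommand{\edge}{\mathbin{\text{---}}}
\newcommand{\inst}{\mathbin{\text{-\,-\,-}}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{Compatibility of partial correlation graphs and causality graphs\\ is undecidable for MCAR processes of unrestricted order}
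\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the known relations between the partial correlation graph and the (local) causality graph can be sharpened for causal multivariate continuous-time AR (MCAR) processes with non-singular noise covariance. Fasen-Hartmann and Schenk showed that the first graph is contained in the augmentation of the second. For diagonal noise covariance, we find the best possible inclusion in the other direction by characterising the edges that the local causality graph forces. Our main result is that the pairs of graphs that occur have no effective description. If the order of the process is unrestricted, no algorithm decides whether two given graphs are the causality graph and the partial correlation graph of one MCAR process. The same holds for the local causality graph, even if it has no dashed edges, at most seven vertices with parents, and a single directed cycle, of length two. Both problems are decidable for each fixed order, but the order needed to realise all realisable pairs on at most $k$ vertices eventually exceeds every computable function of $k$.
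\end{abstract}

\section{Introduction}

A multivariate stationary process can be summarised by more than one graph. The \emph{partial correlation graph} joins two components if they remain correlated once the linear effect of the whole paths of the other components is removed \citep{DA00}. A \emph{causality graph} records instead which components help to predict which others, and whose prediction errors are correlated \citep{EI07}. In continuous time, the causality graph and its infinitesimal version, the local causality graph, are due to \citet{FS23}, and the partial correlation graph is due to \citet{FS24}. Anyone who specifies both kinds of graph for the same process meets the question studied here: \emph{which pairs of graphs can belong to one process?}

For multivariate continuous-time autoregressive (MCAR) processes, \citet{FS24} give three pieces of information. Every undirected graph is a partial correlation graph at every order $p$ (Remark 5.5). The partial correlation graph is contained in the augmented causality graph and in the augmented local causality graph (Lemmas 4.14 and 5.14). Finally, two vertices may be adjacent in either kind of graph without being adjacent in the other (Example 5.10 and Remark 5.13). It is also easy to see that every mixed graph is a local causality graph at order one. One might therefore expect that some further graphical rules describe the possible pairs, and that a moderate order realises all of them.

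We show that both expectations fail. Single edges can still be understood: for a local causality graph without dashed edges, Theorem \ref{thm:forced} determines exactly which edges the partial correlation graph must contain. Simultaneous cancellations of several edges, however, can encode any Diophantine equation. From an integer polynomial $D$ we construct finitely many pairs of graphs such that one of them is realisable if and only if $D$ has an integer zero. Up to an absolute constant factor, the least order of a realisation is the minimum of $1+|r|^2$ over the integer zeros $r$. Hence realisability is undecidable and the required order has no computable bound (Theorem \ref{thm:main}). This holds for the local causality graph and for the causality graph.

The closest earlier work concerns random vectors. Gaussian conditional independence has no finite complete axiomatisation \citep{SU09}. Its implication problem is nevertheless decidable, and \citet{BO21} showed that it is polynomial-time equivalent to the existential theory of the reals. Gaussian vectors constrained by two graphs at once are studied by \citet{BKKR21}, and the consequences of a cancellation in a Gaussian graphical model by \citet{DHHM24}. For discrete variables with unrestricted alphabets, conditional independence implication is undecidable \citep{LI23,KY22}. There the input is an arbitrary list of statements with arbitrary conditioning sets. Our input consists only of two graphs, each edge of which refers to the full process, and the processes are linear, with scalar components, and may be taken Gaussian.

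The proof builds on two known ideas. Storing homogeneous coordinates in the columns of a matrix and expressing arithmetic by orthogonality is a form of von Staudt's construction, as used by \citet{BO21}. Obtaining integers from the multiplication maps of an elliptic curve is the method by which \citet{DE78} proved that Diophantine equations over $\R(z)$ are undecidable. His equations have coefficients in $\Z[z]$, whereas graphs cannot single out the function $z$ (Remark \ref{rem:z}). For polynomial rings, this kind of obstacle was overcome by \citet{PZ99}, but graphs only give access to ratios of polynomials. We therefore prove a rigidity lemma in which $z$ is replaced by an arbitrary rational function, and we use the stability of one feedback loop to enforce its hypothesis.

\subsection*{Structure of the paper}
Section \ref{sec:pre} recalls the three graphs of an MCAR process. Section \ref{sec:forced} characterises the forced edges. In Section \ref{sec:dio}, we turn a Diophantine equation into equations for rational functions, and in Section \ref{sec:pairs}, we turn these into pairs of graphs and state the main result. Section \ref{sec:con} concludes. The proofs are collected in Appendix \ref{sec:proofs}.

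\subsection*{Notation}
Let $\K=\R(z)$ be the field of real rational functions. For a matrix or scalar $x$ over $\K$, put $x^*(z)=x(-z)^\top$, so that $x^*(i\lambda)$ is the conjugate transpose of $x(i\lambda)$ for $\lambda\in\R$. The degree of a rational function is its degree as a map of the Riemann sphere, and constants have degree $0$. We write
\[
\HH=\{z:\operatorname{Re}z\ge0\}\cup\{\infty\},\qquad \T=i\R\cup\{\infty\},\qquad \omega(z)=\frac1{1+z}.
\]
For $r\in\Z^m$, let $|r|=\max_j|r_j|$. The letter $C$ denotes an absolute constant whose value may change. An integer polynomial $D$ in $m\ge1$ variables is given by a program that computes it from $1$ and the variables by additions, subtractions and multiplications. We write $|D|$ for $m$ plus the number of these operations.

\section{Preliminaries}\label{sec:pre}

A causal MCAR$(p)$ process with components indexed by a set $V$ of size $k$ is specified, to second order, by an AR polynomial and a noise covariance matrix,
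\[
P(z)=I_kz^p+A_1z^{p-1}+\dots+A_p,\qquad \Sigma_L\in\R^{k\times k},
\]
where the $A_j$ are real and all zeros of $\det P$ have negative real part \citep{MS07}. \emph{Throughout, MCAR processes are causal and $\Sigma_L$ is positive definite.} Every such pair $(P,\Sigma_L)$ occurs, for instance with Brownian noise. The inverse of the spectral density is $2\pi g(i\lambda)$, where
\[
g=P^*\Sigma_L^{-1}P .
\]

A mixed graph has arrows $a\to b$ and dashed edges $a\inst b$ between distinct vertices. For $a\ne b$, the partial correlation graph $G_{PC}=(V,E_{PC})$ and the local causality graph $G^0_{GC}=(V,E^0_{GC})$ are given by
\begin{equation}\label{eq:edges}
\begin{aligned}
a\edge b\notin E_{PC}\quad&\Leftrightarrow\quad g_{ab}=0,\\
a\to b\notin E^0_{GC}\quad&\Leftrightarrow\quad P_{ba}=0,\\
a\inst b\notin E^0_{GC}\quad&\Leftrightarrow\quad [\Sigma_L]_{ab}=0,
\end{aligned}
\end{equation}
see \citet[Proposition 5.3 and Definition 5.12]{FS24}. The first condition says that the two residual processes are uncorrelated at all lags.

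For the causality graph $G_{GC}=(V,E_{GC})$, let $\mathbf A$ be the block companion matrix of $P$, with last block row $(-A_p,\dots,-A_1)$. Let $\mathbf E_j$ be the $j$-th block column of $I_{kp}$, and put $\mathbf B=\mathbf E_p$ and $\mathbf C=\mathbf E_1^\top$. By \citet[Section 6]{FS23},
\begin{equation}\label{eq:global}
\begin{aligned}
a\to b\notin E_{GC}\quad&\Leftrightarrow\quad[\mathbf C\mathbf A^l\mathbf E_j]_{ba}=0\quad\text{for all } l\ge1,\ 1\le j\le p,\\
a\inst b\notin E_{GC}\quad&\Leftrightarrow\quad[\mathbf C\mathbf A^l\mathbf B\,\Sigma_L\,(\mathbf C\mathbf A^n\mathbf B)^\top]_{ab}=0\quad\text{for all } l,n\ge0.
\end{aligned}
\end{equation}
Later versions of that paper call the two mixed graphs (local) orthogonality graphs. We need the following consequences of \eqref{eq:global}.

\begin{lemma}\label{lem:facts}
For every MCAR process, the following statements hold.
\begin{itemize}
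\item[(a)] $E^0_{GC}\subseteq E_{GC}$.
\item[(b)] If $a\to b\in E_{GC}$, then $G^0_{GC}$ contains a directed path from $a$ to $b$.
\item[(c)] $a\inst b\notin E_{GC}$ if and only if $[P(w)^{-1}\Sigma_LP(z)^{-\top}]_{ab}$ vanishes identically in $(w,z)$.
\end{itemize}
\end{lemma}

\begin{definition}
A \emph{pair} $(G,H)$ consists of a mixed graph $G$ and an undirected graph $H$ on the same finite vertex set. It is \emph{realisable at order $p$} if some MCAR$(p)$ process has $G_{GC}=G$ and $G_{PC}=H$. It is \emph{locally realisable at order $p$} if some MCAR$(p)$ process has $G^0_{GC}=G$ and $G_{PC}=H$. It is \emph{(locally) realisable} if it is so at some order.
\end{definition}

\begin{proposition}\label{prop:fixed}
There is an algorithm that, given a pair and an order $p$, decides whether the pair is (locally) realisable at order $p$.
\end{proposition}

Our source of undecidability is the theorem of Davis, Putnam, Robinson and Matiyasevich \citep{MA93}. For every recursively enumerable set $S\subseteq\Z^l$ there is an integer polynomial $D$ such that $x\in S$ if and only if $D(x,\cdot)$ has an integer zero. In particular, no algorithm decides whether an integer polynomial has an integer zero.

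\section{Edges forced by the local causality graph}\label{sec:forced}

We first look at one edge at a time. In this section, $G$ has no dashed edges, which corresponds to a diagonal matrix $\Sigma_L$. Let $\ch(a)$ be the set of children of $a$ in $G$, and put
\[
J(a,b)=\bigl(\{a\}\cup\ch(a)\bigr)\cap\bigl(\{b\}\cup\ch(b)\bigr),\qquad a\ne b.
\]
The edge set $E^+$ of the augmented graph of $G$ consists of the edges $a\edge b$ with $J(a,b)\neq\emptyset$. Let $E^-$ consist of the edges $a\edge b$ such that
\begin{itemize}
\item $J(a,b)$ has exactly one element, or
\item $J(a,b)=\{a,b\}$, and $\{a,b\}$ is a strongly connected component of $G$.
\end{itemize}

\begin{theorem}\label{thm:forced}
Suppose that $G$ has no dashed edges. Every MCAR process with local causality graph $G$ satisfies
\[
E^-\subseteq E_{PC}\subseteq E^+.
\]
One such process has $E_{PC}=E^+$, and for every $a\edge b\notin E^-$ there is such a process with $a\edge b\notin E_{PC}$.
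\end{theorem}

\begin{remark}
The upper inclusion is Lemma 5.14 of \citet{FS24}. The lower one explains their Example 5.10. In its part (b), $J(1,2)=\{3\}$, so the edge $1\edge2$ is forced. In its part (a), $J(1,2)=\{1,2,3\}$, so the edge can cancel. What Theorem \ref{thm:forced} leaves open is which sets between $E^-$ and $E^+$ occur. We will see that this is undecidable.
\end{remark}

\section{Diophantine equations and causal rational functions}\label{sec:dio}

In Section \ref{sec:rigid}, we characterise the integers among the real numbers by an equation for rational functions. In Section \ref{sec:system}, we reduce its side conditions to a single stability condition. Throughout, $F(T)=T-T^3$.

\subsection{A characterisation of the integers}\label{sec:rigid}

The functions in the first lemma are the classical multiplication maps of the elliptic curve $y^2=F(T)$.

\begin{lemma}\label{lem:mult}
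For every $n\in\Z$ there are $\Xi_n,\Upsilon_n\in\R(T)$ with $F(\Xi_n)=F(T)\Upsilon_n^2$ and $\deg\Xi_n=n^2$ such that $(\Xi_n-n^2T)/T^3$ and $(\Upsilon_n-n)/T^2$ have no pole in $[0,1]$.
\end{lemma}

The converse holds with an arbitrary non-constant rational function in place of $T$.

\begin{lemma}\label{lem:rigid}
Let $f\in\C(z)$ be non-constant and $r\in\R\setminus\{0\}$. Suppose that $\alpha,\beta\in\C(z)$ have no pole at any zero of $f$ on the Riemann sphere, and that
\[
\xi=r^2f+f^3\alpha\quad\text{and}\quad\eta=r+f^2\beta\qquad\text{satisfy}\qquad F(\xi)=F(f)\,\eta^2 .
\]
Then $r\in\Z$ and $\deg\xi=r^2\deg f$.
\end{lemma}

\begin{remark}\label{rem:z}
We have to allow a general $f$. If $P$ is an AR polynomial of order $p$, then $z^pP(z+1/z)$ is one of order $2p$, and by \eqref{eq:edges} it gives the same graphs $G_{PC}$ and $G^0_{GC}$. Thus these graphs cannot distinguish $z$ from $z+1/z$.
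\end{remark}

\subsection{A system with one stability condition}\label{sec:system}

Equations that involve the involution $^*$ can bound a function on $\T$. Lemma \ref{lem:rigid}, however, needs control at all complex zeros of $f$. The first line of the following system serves to place all these zeros on $\T$.

\begin{definition}
For an integer polynomial $D$ in $m$ variables, $\mathcal S(D)$ is the system
\begin{gather}
4t=(1+\theta)^2,\quad t_+=1+t,\quad \theta\theta^*=1,\quad(1-\theta^2)\tilde\theta=1,\quad 4f=2-\theta-\theta^*,\label{E1}\\
\tilde r_j^{\,2}=1+r_j^4,\qquad \tilde s_j^{\,2}=1+s_j^4,\label{E2}\\
\xi_j=r_j^2f+f^3\alpha_j,\qquad\eta_j=r_j+f^2\beta_j,\qquad F(\xi_j)=F(f)\,\eta_j^2,\label{E3}\\
\alpha_j^*\alpha_j+\beta_j^*\beta_j+q_j^*q_j=s_j,\label{E4}\\
D(r_1,\dots,r_m)=0,\label{E5}
\end{gather}
where $j=1,\dots,m$ and all unknowns range over $\K$. A solution is \emph{causal} if $t$ has no pole in $\HH$.
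\end{definition}

We bring the system into a normal form. A \emph{basic equation} has the form
\begin{equation}\label{eq:basic}
x_1^*x_2+x_3+x_4=0,
\end{equation}
where each $x_i$ is an unknown or one of the constants $0$ and $1$. Special cases are $x_4=0$, $x_4=-x_3$, $x_4=-x_1^*$, $x_4=-(x_2+x_3)$ and $x_4=-x_1^*x_2$. So every sum, difference, product and conjugate is computed by a bounded number of basic equations. After adding unknowns for the intermediate results, we regard $\mathcal S(D)$ as a system of at most $C|D|$ basic equations.

\begin{proposition}\label{prop:system}\mbox{}
\begin{itemize}
\item[(a)] In every causal solution of $\mathcal S(D)$, the vector $(r_1,\dots,r_m)$ is an integer zero of $D$, and $\deg\xi_j\ge2r_j^2$ for all $j$.
\item[(b)] Every integer zero $r$ of $D$ extends to a solution of $\mathcal S(D)$ in which $t=\omega^2$ and all unknowns have degree at most $C(1+|r|^2)$.
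\end{itemize}
\end{proposition}

\section{Realisable pairs of graphs}\label{sec:pairs}

In Section \ref{sec:scheme}, we express $\mathcal S(D)$ through zero entries and orthogonal columns of a matrix with seven rows. Sections \ref{sec:local} and \ref{sec:global} translate these conditions into edges and add the causality of the solution. Section \ref{sec:main} draws the consequences.

\subsection{An orthogonality scheme}\label{sec:scheme}

Let $R=\{0,\dots,6\}$. We call its elements \emph{responses}. We construct a finite set $U$ of \emph{inputs} and a list of conditions on a matrix $M\in\K^{R\times U}$, called the \emph{scheme} of $D$. Each condition has the form $M_{ic}=0$, $M_{ic}\ne0$, or $c\perp c'$ for distinct inputs $c,c'$. For given real weights $\kappa_0,\dots,\kappa_6>0$, the last one means
\[
\sum_{i\in R}\kappa_iM_{ic}^*M_{ic'}=0.
\]
Let $\mathcal X$ consist of the unknowns of $\mathcal S(D)$ and one further symbol $\nu$. There are two kinds of inputs.

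A \emph{register} $c$ carries a label $(\ell_1,\dots,\ell_4)\in(\mathcal X\cup\{0,1\})^4$. We require $M_{0c}\neq0$, and $M_{ic}=0$ whenever $\ell_i$ is the symbol $0$. We also require $M_{5c}=M_{6c}=0$, except for the two registers $u,v$ in (S4) below.

A \emph{link} $\mathrm L(c,c';i,j)$ is a new input $h$ with the conditions
\[
M_{jh}\ne0,\qquad M_{lh}=0\ \text{ for } l\notin\{i,j\},\qquad h\perp c,\qquad h\perp c'.
\]

\begin{definition}
The scheme of $D$ consists of the following inputs and conditions.
\begin{itemize}
\item[(S1)] For every $x\in\mathcal X\cup\{1\}$ there is a register $e_x$ with label $(x,x,x,x)$. For $e=e_1$ we require $M_{ie}\ne0$, $i=0,\dots,4$. For $x\in\mathcal X$ and $j=2,3,4$ there is a link $\mathrm L(e,e_x;1,j)$.
\item[(S2)] For every $i=1,\dots,4$ there are two registers $c\perp c'$. Their labels have $1$ and $\nu$, respectively, in position $i$, and $0$ elsewhere.
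\item[(S3)] For every basic equation \eqref{eq:basic} of $\mathcal S(D)$ there are two registers $c\perp c'$ with labels $(1,x_1,1,1)$ and $(\nu,x_2,x_3,x_4)$.
\item[(S4)] There are registers $u$ and $v$ with labels $(t_+,1,0,0)$ and $(t,1,0,0)$, and links $\mathrm L(u,v;1,5)$ and $\mathrm L(u,v;2,6)$. We require $M_{5u}\ne0$ and $M_{6u}\ne0$.
\item[(S5)] For every register $c$ in (S2)--(S4) and every $j$ such that $\ell_j$ is not the symbol $0$, there is a link $\mathrm L(c,e_{\ell_j};0,j)$.
\end{itemize}
\end{definition}

Thus $|U|\le C|D|$. Note that $u\perp v$ is not among the conditions, and that no input other than $u$ and $v$ may have non-zero entries in both rows $5$ and $6$. Let $B$ be the submatrix of $M$ with rows $5,6$ and columns $u,v$. For an invertible $2\times2$ matrix $N$ over $\K$, put
\[
\chi(N)=\frac{N_{12}N_{21}}{\det N}.
\]
This ratio does not change when rows or columns are multiplied by non-zero elements of $\K$. We will use the matrix
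\[
N_0=\begin{pmatrix}1+\omega^2&\omega\\ \omega&1\end{pmatrix},\qquad\det N_0=1,\qquad\chi(N_0)=\omega^2.
\]

\begin{proposition}\label{prop:scheme}\mbox{}
\begin{itemize}
\item[(a)] Suppose that $M$ satisfies the scheme of $D$ for some positive weights. Then
\begin{equation}\label{eq:value}
x=\frac{M_{1e_x}M_{0e}}{M_{0e_x}M_{1e}},\qquad x\in\mathcal X,
\end{equation}
defines a solution of $\mathcal S(D)$. Moreover, $B$ is invertible and $\chi(B)=t$.
\item[(b)] Suppose that $r$ is an integer zero of $D$. Then the scheme is satisfied, with all weights equal to $1$, by a matrix of polynomials of degree at most $C(1+|r|^2)$ with $B=(1+z)^3N_0$.
\end{itemize}
\end{proposition}

It remains to force $\chi(B)$ to have no pole in $\HH$. For both causality graphs, we do this by tying $B$ to the AR polynomial of a feedback loop between two vertices.

\subsection{Partial correlation graphs and local causality graphs}\label{sec:local}

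Here the loop joins two responses. We add two further inputs $h_5,h_6$ and take $V=R\cup U\cup\{h_5,h_6\}$.

\begin{definition}\label{def:local}
$\mathcal P^0(D)$ is the set of all pairs $(G,H)$ on $V$ with the following properties.
\begin{itemize}
\item[(i)] $G$ has no dashed edges, no arrow ends at an input, and the arrows between responses are exactly $5\to6$ and $6\to5$.
\item[(ii)] If the scheme requires $M_{ic}\ne0$, then $G$ contains $c\to i$. If it requires $M_{ic}=0$, then $G$ does not contain $c\to i$. If it requires $c\perp c'$, then $H$ does not contain $c\edge c'$.
\item[(iii)] $\ch(h_5)=\ch(h_6)=\{5,6\}$, and $H$ contains none of $h_5\edge u$, $h_5\edge5$, $h_6\edge v$, $h_6\edge6$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:local}
If a pair in $\mathcal P^0(D)$ is locally realisable at order $p$, then $D$ has an integer zero $r$ with $|r|^2\le p$. Conversely, if $r$ is an integer zero of $D$, then some pair in $\mathcal P^0(D)$ is locally realisable at an order $p\le C(1+|r|^2)$, with $\Sigma_L=I_k$ and $\det P=(1+z)^{kp}$.
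\end{proposition}

\subsection{Partial correlation graphs and causality graphs}\label{sec:global}

In the causality graph, common parents in general create dashed edges, so we can no longer forbid all of them. We therefore read the zero entries of $M$ from the partial correlation graph, place the loop between the inputs $u$ and $v$, and detect it through one missing dashed edge. We take $V=R\cup U$.

\begin{definition}\label{def:global}
$\mathcal P(D)$ is the set of all pairs $(G,H)$ on $V$ with the following properties.
\begin{itemize}
\item[(i)] No arrow of $G$ starts at a response. No edge of $G$ joins two inputs, unless these are $u$ and $v$. No edge of $H$ joins two responses.
\item[(ii)] If the scheme requires $M_{ic}\ne0$, then $H$ contains $i\edge c$. If it requires $M_{ic}=0$, then $H$ does not contain $i\edge c$. If it requires $c\perp c'$, then $H$ does not contain $c\edge c'$.
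\item[(iii)] $G$ does not contain $5\inst6$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:global}
If a pair in $\mathcal P(D)$ is realisable at order $p$, then $D$ has an integer zero $r$ with $|r|^2\le p$. Conversely, if $r$ is an integer zero of $D$, then some pair in $\mathcal P(D)$ is realisable at an order $p\le C(1+|r|^2)$, with $\Sigma_L=I_k$ and $\det P=(1+z)^{kp}$.
\end{proposition}

\subsection{Undecidability and the order of the process}\label{sec:main}

Every realisable pair has a least order at which it is realisable. Let $\pi(k)$ be the largest of these orders over all realisable pairs with at most $k$ vertices. Define $\pi^0(k)$ in the same way for local realisability. We can now state the main result.

\begin{theorem}\label{thm:main}\mbox{}
\begin{itemize}
\item[(a)] No algorithm decides whether a given pair $(G,H)$ is realisable.
\item[(b)] No algorithm decides whether a given pair $(G,H)$ is locally realisable. This remains true if $G$ has no dashed edges, at most seven vertices with parents, and exactly one directed cycle, which has length two.
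\item[(c)] For every computable $\psi:\N\to\N$, we have $\pi(k)\ge\psi(k)$ and $\pi^0(k)\ge\psi(k)$ for all sufficiently large $k$.
\end{itemize}
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] By Proposition \ref{prop:fixed}, the (locally) realisable pairs are recursively enumerable. Hence the remaining pairs are not. So any recursively enumerable list of valid, algorithmically checkable necessary conditions is passed by some pair that no MCAR process realises. In this sense, Lemmas 4.14 and 5.14 of \citet{FS24} cannot be completed to a characterisation for MCAR processes.
\item[(b)] By Propositions \ref{prop:local} and \ref{prop:global}, both problems stay undecidable if only processes driven by a standard Brownian motion are admitted and $-1$ is required to be the only eigenvalue of $\mathbf A$.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:con}

Taken separately, every partial correlation graph and every local causality graph is realised at order one. Taken together, the two graphs can require an order beyond every computable bound, and it is undecidable whether any order suffices. The same is true of the partial correlation graph together with the causality graph. For diagonal noise covariance, what the local causality graph implies about a single edge is described completely by Theorem \ref{thm:forced}.

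Several questions are not settled here. We have not characterised the forced edges in the presence of dashed edges. Our reduction needs one feedback loop, and we do not know whether realisability is decidable for graphs without directed cycles. Finally, the proof uses the rationality of the spectral density, so it does not cover realisability by general stationary processes.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:pre}}

\begin{proof}[Proof of Lemma \ref{lem:facts}]
(a) This follows from \eqref{eq:global}, since $\mathbf C\mathbf A^p=(-A_p,\dots,-A_1)$ and $\mathbf C\mathbf A^{p-1}\mathbf B=I_k$.

(b) The $(b,a)$ entry of a block of $\mathbf A$ vanishes unless $a=b$ or $a\to b\in E^0_{GC}$. Hence a non-zero $(b,a)$ entry in a block of $\mathbf A^l$ yields a directed path from $a$ to $b$.

(c) For large $|z|$, we have $P(z)^{-1}=\mathbf C(zI_{kp}-\mathbf A)^{-1}\mathbf B=\sum_{l\ge0}\mathbf C\mathbf A^l\mathbf Bz^{-l-1}$. The claim follows by comparing coefficients.
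\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
By the Cayley--Hamilton theorem, only exponents up to $kp$ matter in \eqref{eq:global}. So the presence or absence of each edge is a Boolean combination of polynomial equations, with integer coefficients, in the entries of $A_1,\dots,A_p$ and $\Sigma_L$. Positive definiteness and causality are given by polynomial inequalities, the latter by the Routh--Hurwitz criterion. Solvability of such a system over $\R$ is decidable \citep{TA51}.
\end{proof}

\subsection{Proofs of Section \ref{sec:forced}}

\begin{proof}[Proof of Theorem \ref{thm:forced}]
\emph{Step 1: the inclusions.} Write $J=J(a,b)$ and $\kappa_c=1/[\Sigma_L]_{cc}$. Then
\begin{equation}\label{eq:sum}
g_{ab}=\sum_{c\in J}\kappa_cP_{ca}^*P_{cb},
\end{equation}
and every summand is non-zero. This settles the cases $J=\emptyset$ and $|J|=1$.

Let $J=\{a,b\}$ be a strongly connected component. Let $N$ be the corresponding $2\times2$ diagonal block of $P$, and put $\kappa=\diag(\kappa_a,\kappa_b)$. Since $P$ is block triangular with respect to the strongly connected components, $\det N$ divides $\det P$.

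Suppose that $g_{ab}=0$. Then $N^*\kappa N$ is diagonal. Its diagonal entries are even polynomials that are positive on $i\R$, with leading terms $\kappa_a(-z^2)^p$ and $\kappa_b(-z^2)^p$. Hence $N^*\kappa N=\tilde N^*\kappa\tilde N$ for a diagonal matrix $\tilde N$ of monic polynomials of degree $p$ without zeros in $\HH$. The matrix $Z=\kappa^{1/2}N\tilde N^{-1}\kappa^{-1/2}$ satisfies $Z^*Z=I_2$, and neither $Z$ nor $Z^{-1}$ has a pole in $\HH$. So $Z=(Z^{-1})^*$ has no pole at all, and $Z=Z(\infty)=I_2$. Thus $N$ is diagonal, which contradicts $b\in\ch(a)$.

\emph{Step 2: the upper inclusion is attained.} In the remaining steps, we construct matrices $W$ over $\K$ with poles only at $-1$ such that $W(\infty)=I_k$ and $\det W$ has no zero in $\HH$. For large $p$, the polynomial $P=(1+z)^pW$ and $\Sigma_L=I_k$ then define an MCAR process, and $P$ and $g$ have the same zero entries as $W$ and $W^*W$.

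Let $W$ have diagonal entries $1$, the entry $W_{dc}=\varepsilon^2\omega^2$ for every arrow $c\to d$, and zeros elsewhere. Since $|\omega|\le1$ on $\HH$, the determinant has no zero there for small $\varepsilon>0$. Moreover, $[W^*W]_{ab}(0)>0$ whenever $J\ne\emptyset$. So $E_{PC}=E^+$. This also proves the last claim when $J=\emptyset$.

\emph{Step 3: $|J|\ge2$ and there is $c\in J\setminus\{a,b\}$.} Start from the matrix of Step 2 and put $S=\sum_{d\in J\setminus\{c\}}W_{da}^*W_{db}$. Each summand is $\varepsilon^2\omega^2$, $\varepsilon^2(\omega^*)^2$ or $\varepsilon^4(\omega\omega^*)^2$, and $S(0)>0$. Replace two entries by
\[
W_{ca}=\varepsilon(1-z)\omega^2,\qquad W_{cb}=-S/W_{ca}^*=-\varepsilon^{-1}\omega\,(1-z)^2S.
\]
Both are non-zero, have poles only at $-1$, vanish at $\infty$, and are $O(\varepsilon)$ uniformly on $\HH$. So $W$ is as required for small $\varepsilon$, and $[W^*W]_{ab}=0$.

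\emph{Step 4: $J=\{a,b\}$ is not a strongly connected component.} Then $a\to b$ and $b\to a$ are arrows, and their component contains a third vertex. After exchanging $a$ and $b$ if necessary, there are arrows $a\to c_1\to\dots\to c_n\to a'$ with $a'\in\{a,b\}$, $n\ge1$ and distinct $c_i\notin\{a,b\}$. Put
\[
W_{aa}=W_{bb}=z\omega,\qquad W_{ab}=W_{ba}=\omega .
\]
Then $W_{aa}^*W_{ab}+W_{ba}^*W_{bb}=0$, and this block has determinant $(z-1)\omega$. Give the arrow $c_n\to a'$ the entry $\gamma\omega$, and the other $n$ arrows above the entry $\omega$. Let $W_{c_1c_1}=x$, let the other diagonal entries be $1$, and let all remaining entries be $0$. Expanding the determinant over cycles gives
\[
\det W=x\,(z-1)\omega+\gamma y,\qquad y=\begin{cases}\pm z\omega^{n+2},&a'=a,\\ \pm\omega^{n+2},&a'=b.\end{cases}
\]
Choose $\gamma=1/y(1)$ and $x=(1-\gamma y)/((z-1)\omega)$. Then $x$ has poles only at $-1$, $x(\infty)=1$ and $\det W=1$. Finally, give every unused arrow of $G$ the entry $\varepsilon\omega$. For small $\varepsilon$, the determinant still has no zero in $\HH$, and $[W^*W]_{ab}=0$ by \eqref{eq:sum}.
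\end{proof}

\subsection{Proofs of Section \ref{sec:dio}}

Let $\wp$ be the Weierstrass function with $\wp'^2=4\wp^3-4\wp$, and put $\varphi=1/\wp$. We use the following standard facts \citep[Chapter XX]{WW27}. The function $\varphi$ is even and elliptic of order two, with period lattice $\varpi(\Z+i\Z)$ for some $\varpi>0$. Its zeros are the lattice points, $\varphi(\R)=[0,1]$, $\varphi(\varpi/2)=1$, and
\begin{equation}\label{eq:phi}
\varphi'^2=4F(\varphi),\qquad\varphi(x)=x^2+O(x^6)\quad(x\to0).
\end{equation}
Every even elliptic function for this lattice is a rational function of $\varphi$.

\begin{proof}[Proof of Lemma \ref{lem:mult}]
Put $\Xi_0=\Upsilon_0=0$. For $n\ne0$, define rational functions by
\[
\Xi_n(\varphi(x))=\varphi(nx),\qquad\Upsilon_n(\varphi(x))=\varphi'(nx)/\varphi'(x).
\]
They are real on $(0,1)$, so they have real coefficients. The identity $F(\Xi_n)=F(T)\Upsilon_n^2$ follows from \eqref{eq:phi}. Since $\varphi(nx)$ has order $2n^2$, we have $\deg\Xi_n=n^2$.

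By \eqref{eq:phi}, $\varphi(nx)-n^2\varphi(x)=O(x^6)$ and $\varphi'(nx)/\varphi'(x)-n=O(x^4)$. So the two quotients in the lemma have no pole at $0$. The function $\Xi_n$ maps $[0,1]$ into $[0,1]$, and hence $\Upsilon_n^2=F(\Xi_n)/F(T)$ is finite on $(0,1)$. It is finite at $1$ as well, because $F$ has a simple zero there and $\Xi_n(1)=\varphi(n\varpi/2)\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
At every zero of $f$, we have $\eta=r$ and $\xi/f=r^2$. So $\eta\ne0$, the function $\xi$ is non-constant, and $\xi$ vanishes at all zeros of $f$.

\emph{Step 1: $d\xi=r\eta\,df$.} Suppose that the rational differential $\delta=d\xi/\eta-r\,df$ is non-zero. For $\zeta$ on the Riemann sphere, put
\[
\mu(\zeta)=2\ord_\zeta\delta-\ord_\zeta F(f).
\]
The orders of a rational differential sum to $-2$, and those of a rational function sum to $0$. Thus $\sum_\zeta\mu(\zeta)=-4$.

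Every non-constant $y\in\C(z)$ satisfies
\begin{equation}\label{eq:ord}
2\ord_\zeta dy-\ord_\zeta F(y)\ge-1.
\end{equation}
Indeed, if $y$ takes one of the values $0,1,-1,\infty$ at $\zeta$ with multiplicity $n$, the left-hand side equals $n-2$. Otherwise it is non-negative. Since $F(\xi)=F(f)\eta^2$, we have
\[
2\ord_\zeta(d\xi/\eta)-\ord_\zeta F(f)=2\ord_\zeta d\xi-\ord_\zeta F(\xi).
\]
Applying \eqref{eq:ord} to $\xi$ and to $f$ therefore gives $\mu\ge-1$ everywhere. We now distinguish three kinds of points.
\begin{itemize}
\item If $f(\zeta)\notin\{0,1,-1,\infty\}$, then $\mu(\zeta)$ is even, and so $\mu(\zeta)\ge0$.
\item There are at most $3\deg f$ points with $f(\zeta)\in\{1,-1,\infty\}$. Together they contribute at least $-3\deg f$.
\item At a zero of $f$ of multiplicity $n$, the differential $\delta=\bigl(d(f^3\alpha)-rf^2\beta\,df\bigr)/\eta$ has order at least $3n-1$. So $\mu(\zeta)\ge5n-2\ge3n$. Together these points contribute at least $3\deg f$.
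\end{itemize}
Hence $\sum_\zeta\mu(\zeta)\ge0$, a contradiction.

\emph{Step 2: $r$ is an integer.} Take a local coordinate at a zero of $f$ and substitute $w^2$ for it. Then $f$ and $\xi$ vanish to even order at $w=0$. Since $\varphi$ is the square of a local coordinate at $0$, there are non-constant holomorphic germs $x_1(w),x_2(w)$, vanishing at $0$, with $f=\varphi(x_1)$ and $\xi=\varphi(x_2)$. By \eqref{eq:phi} and Step 1,
\[
(dx_2)^2=\frac{(d\xi)^2}{4F(\xi)}=r^2\frac{(df)^2}{4F(f)}=r^2(dx_1)^2 .
\]
So $x_2=\pm rx_1$ and $\xi=\varphi(rx_1)$.

Let $\Gamma\subseteq\mathbb P^1\times\mathbb P^1$ be the image of the Riemann sphere under $(f,\xi)$. It is a closed algebraic curve. As $x_1$ is an open map, $(\varphi(x),\varphi(rx))\in\Gamma$ for all $x$ near $0$, and hence for all $x\in\C$ by the identity theorem. Every point of $\Gamma$ with first coordinate $0$ has second coordinate $0$. Taking $x=\varpi$ gives $\varphi(r\varpi)=0$. Since $r$ is real, $r\in\Z$. Finally, $\xi=\Xi_r\circ f$ holds locally and therefore everywhere, so $\deg\xi=r^2\deg f$.
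\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:system}]
(a) By \eqref{E1}, $\theta$ has no pole in $\HH$ and $|\theta|=1$ on $\T$. A constant $\theta$ would equal $\pm1$, which \eqref{E1} excludes. By the maximum principle, $|\theta|<1$ in the open right half-plane. Since $\theta(-z)=1/\theta(z)$, we have $|\theta|>1$ in the open left half-plane. Now
\[
f=-\frac{(1-\theta)^2}{4\theta}
\]
has degree $2\deg\theta\ge2$ and vanishes only where $\theta=1$. So all zeros of $f$ lie on $\T$.

The curve $y^2=1+x^4$ has genus one and thus admits no non-constant rational parametrisation. By \eqref{E2}, $r_j$ and $s_j$ are therefore real constants. By \eqref{E4}, $|\alpha_j|^2+|\beta_j|^2\le s_j$ on $\T$, so $\alpha_j$ and $\beta_j$ have no pole at a zero of $f$. If $r_j\ne0$, Lemma \ref{lem:rigid} and \eqref{E3} give $r_j\in\Z$ and $\deg\xi_j\ge2r_j^2$. For $r_j=0$, both statements are trivial. By \eqref{E5}, $D(r)=0$.

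(b) Take $\theta=(1-z)/(1+z)$. Then \eqref{E1} holds with $t=\omega^2$ and $f=z^2/(z^2-1)$, and $f(i\lambda)=\lambda^2/(1+\lambda^2)$ shows that $f(\T)=[0,1]$. Put $\xi_j=\Xi_{r_j}\circ f$ and $\eta_j=\Upsilon_{r_j}\circ f$, and define $\alpha_j,\beta_j$ by the first two equations in \eqref{E3}. By Lemma \ref{lem:mult}, the third equation holds and $\alpha_j,\beta_j$ are bounded on $\T$.

Choose a real number $s_j$ so large that $s_j-\alpha_j^*\alpha_j-\beta_j^*\beta_j$ is positive on $\T$. The zeros and poles of this even real function lie off $\T$ and are symmetric under $z\mapsto-z$ and under complex conjugation. Collecting those in the left half-plane gives $q_j\in\K$ with \eqref{E4}. Real square roots solve \eqref{E2}.

Since $2\deg\Upsilon_n\le3n^2+3$, all these functions have degree at most $C(1+|r|^2)$. Every unknown added for the normal form is either obtained from them by a bounded number of operations or is an integer that arises in the evaluation of $D$.
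\end{proof}

\subsection{Proofs of Section \ref{sec:pairs}}

\begin{proof}[Proof of Proposition \ref{prop:scheme}]
(a) The conditions of a link $\mathrm L(c,c';i,j)$ say that a non-zero linear form on $\K^2$ annihilates both $(M_{ic},M_{jc})$ and $(M_{ic'},M_{jc'})$. Hence
\begin{equation}\label{eq:minor}
M_{ic}M_{jc'}=M_{jc}M_{ic'}.
\end{equation}
For a register $c$ and $1\le i\le4$, put $[c]_i=M_{ic}M_{0e}/(M_{0c}M_{ie})$. Clearly $[e]_i=1$. By \eqref{eq:minor}, the links in (S1) give $[e_x]_j=[e_x]_1$, which is the value \eqref{eq:value} of $x$. The links in (S5) give $[c]_j=[e_{\ell_j}]_j$. Identifying the symbols with their values, we conclude that $[c]_i=\ell_i$ for every register $c$ and $1\le i\le4$.

Put $d_i=\kappa_iM_{ie}^*M_{ie}\ne0$ for $0\le i\le4$. For registers $c,c'\notin\{u,v\}$ with labels $\ell,\ell'$, the condition $c\perp c'$ now reads
\[
d_0+\sum_{i=1}^4d_i\,\ell_i^*\ell_i'=0 .
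\]
So (S2) gives $d_0+d_i\nu=0$ for $i=1,\dots,4$. Thus $\nu\ne0$ and $d_1=\dots=d_4$. Then (S3) gives $d_1(x_1^*x_2+x_3+x_4)=0$, and all basic equations hold.

The submatrix of $M$ with rows $1,2$ and columns $u,v$ arises from
$\left(\begin{smallmatrix}1+t&t\\1&1\end{smallmatrix}\right)$
by multiplying rows and columns by non-zero factors. So it is invertible and its ratio $\chi$ equals $t$. By (S4) and \eqref{eq:minor}, the rows of $B$ are non-zero multiples of its rows. Hence $B$ is invertible and $\chi(B)=t$.

(b) Take the solution of Proposition \ref{prop:system}(b), and put $\nu=-1$. Give every register other than $u$ and $v$ the column $(1,\ell_1,\dots,\ell_4,0,0)^\top$. Give $u$ and $v$ the columns
\[
\bigl(\omega,\ \omega(1+\omega^2),\ \omega,\ 0,\ 0,\ 1+\omega^2,\ \omega\bigr)^\top\quad\text{and}\quad\bigl(1,\ \omega^2,\ 1,\ 0,\ 0,\ \omega,\ 1\bigr)^\top .
\]
Then all conditions that involve only registers hold, and $B=N_0$. For every link $h=\mathrm L(c,c';i,j)$ of the scheme, \eqref{eq:minor} holds and $M_{ic}\ne0$. So its conditions are met by $M_{jh}=1$, $M_{ih}=-(M_{jc}/M_{ic})^*$ and zeros elsewhere.

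No condition is affected when a column is multiplied by a non-zero element of $\K$. Multiply the columns $u$ and $v$ by $(1+z)^3$, and every other column by the product of the denominators of its entries. As a column has only seven entries, the resulting polynomials have degree at most $C(1+|r|^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Suppose that $(P,\Sigma_L)$ locally realises a pair in $\mathcal P^0(D)$ at order $p$. By Definition \ref{def:local}(i), $\Sigma_L$ is diagonal, and the row of $P$ that belongs to an input vanishes off the diagonal. So, with $\kappa_i=1/[\Sigma_L]_{ii}$, every input $c$ and every vertex $c'\ne c$ satisfy
\begin{equation}\label{eq:gram}
g_{cc'}=\sum_{i\in R}\kappa_iP_{ic}^*P_{ic'}.
\end{equation}
By (ii), the submatrix $M=P_{RU}$ satisfies the scheme. Proposition \ref{prop:scheme}(a) yields a solution of $\mathcal S(D)$ with $t=\chi(B)$.

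Let $N$ be the diagonal block of $P$ on $\{5,6\}$. Its determinant is monic of degree $2p$, and it divides $\det P$ because $P$ is block triangular. By (iii) and \eqref{eq:gram}, a non-zero linear form, given by $h_5$, annihilates the first columns of both $N$ and $B$. In the same way, $h_6$ gives one for their second columns. Since both matrices are invertible, the columns of $N$ are non-zero multiples of those of $B$. Hence
\[
t=\chi(N)=\frac{P_{56}P_{65}}{\det N}
\]
has no pole in $\HH$, and the solution is causal. By Proposition \ref{prop:system}(a) and \eqref{eq:value}, $r$ is an integer zero of $D$ with $2r_j^2\le\deg\xi_j\le2p$ for all $j$.

Conversely, let $r$ be an integer zero, and take $M$ from Proposition \ref{prop:scheme}(b). Let $p$ be one more than the largest degree of an entry of $M$, so that $4\le p\le C(1+|r|^2)$. Put $\Sigma_L=I_k$ and $P_{RU}=M$. Let the diagonal block of $P$ on $\{5,6\}$ be $(1+z)^pN_0$, and let all other diagonal entries be $(1+z)^p$. In rows $5$ and $6$, give the columns $h_5$ and $h_6$ the polynomial entries
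\[
(1-z)^2\bigl(\omega^*,\,-1-(\omega^*)^2\bigr)^\top\quad\text{and}\quad(1-z)\bigl(1,\,-\omega^*\bigr)^\top .
\]
These vectors are orthogonal to the first and to the second column of $N_0$, respectively. Let all other entries vanish. Then $P$ is monic of degree $p$, and $\det P=(1+z)^{kp}$. By \eqref{eq:edges} and \eqref{eq:gram}, the pair $(G^0_{GC},G_{PC})$ has the properties (i)--(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
Suppose that $(P,\Sigma_L)$ realises a pair in $\mathcal P(D)$ at order $p$. We write $\Sigma=\Sigma_L$ and list the inputs first.

\emph{Step 1: the scheme.} By Definition \ref{def:global}(i) and Lemma \ref{lem:facts}(a), $P_{UR}=0$ and $P_{RR}$ is diagonal. Moreover, $P_{UU}$ and $\Sigma_{UU}$ are diagonal apart from their blocks on $\{u,v\}$, which we call $N$ and $\Sigma'$. Put
\[
\Theta=\Sigma_{RU}\Sigma_{UU}^{-1},\qquad\Lambda=\Sigma_{RR}-\Theta\Sigma_{UR},\qquad M=P_{RU}-\Theta P_{UU},\qquad Q=\begin{pmatrix}I&0\\-\Theta&I\end{pmatrix}.
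\]
Then $\Lambda$ is positive definite, and
\[
QP=\begin{pmatrix}P_{UU}&0\\M&P_{RR}\end{pmatrix},\qquad Q\Sigma Q^\top=\begin{pmatrix}\Sigma_{UU}&0\\0&\Lambda\end{pmatrix}.
\]
Neither $g$ nor $P(w)^{-1}\Sigma P(z)^{-\top}$ changes when $(P,\Sigma)$ is replaced by $(QP,Q\Sigma Q^\top)$. In particular, $g_{RR}=P_{RR}^*\Lambda^{-1}P_{RR}$. This matrix is diagonal by (i), so $\Lambda$ is diagonal. With $\kappa_i=1/\Lambda_{ii}$, we obtain
\begin{equation}\label{eq:gram2}
g_{ic}=\kappa_iP_{ii}^*M_{ic},\qquad g_{cc'}=\sum_{l\in R}\kappa_lM_{lc}^*M_{lc'},
\end{equation}
where the first formula holds for all $i\in R$ and $c\in U$, and the second for distinct inputs with $\{c,c'\}\ne\{u,v\}$. By (ii), $M$ satisfies the scheme. Proposition \ref{prop:scheme}(a) yields a solution of $\mathcal S(D)$ with $t=\chi(B)$.

\emph{Step 2: causality.} Let $y_1,y_2$ be the rows of the invertible matrix $BN^{-1}$. The rows of $(QP)^{-1}$ that belong to the responses form the matrix $P_{RR}^{-1}(-MP_{UU}^{-1},\ I)$. We have $\Lambda_{56}=0$, and no input other than $u$ and $v$ has non-zero entries in both rows $5$ and $6$ of $M$. Therefore
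\begin{equation}\label{eq:dashed}
\bigl[P(w)^{-1}\Sigma P(z)^{-\top}\bigr]_{56}=\frac{y_1(w)\,\Sigma'\,y_2(z)^\top}{P_{55}(w)\,P_{66}(z)}.
\end{equation}
By (iii) and Lemma \ref{lem:facts}(c), the numerator vanishes identically.

Fix a real $z$ at which $y_2$ is finite and non-zero. Then $y_1$ annihilates the non-zero real vector $\Sigma'y_2(z)^\top$, so $y_1$ is a $\K$-multiple of a constant real row. By symmetry, so is $y_2$. Hence $B=\diag(\rho_1,\rho_2)\,SN$ with non-zero $\rho_1,\rho_2\in\K$ and an invertible $S\in\R^{2\times2}$, and
\[
t=\chi(SN)=\frac{[SN]_{12}\,[SN]_{21}}{\det S\,\det N}.
\]
The numerator has degree at most $2p$, while $\det N$ is monic of degree $2p$ and divides $\det P$. So $t$ has no pole in $\HH$. The entries of $M$ have degree at most $p$. By Proposition \ref{prop:system}(a) and \eqref{eq:value}, $r$ is an integer zero of $D$ with $2r_j^2\le\deg\xi_j\le2p$ for all $j$.

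\emph{Step 3: the converse.} Let $r$ be an integer zero, take $M$ from Proposition \ref{prop:scheme}(b), and let $p$ be one more than the largest degree of an entry of $M$. Put $\Sigma=I_k$, $P_{RU}=M$ and $N=(1+z)^pN_0$. Let all other diagonal entries of $P$ be $(1+z)^p$, and let the remaining entries vanish. Then $P$ is monic of degree $p$, and $\det P=(1+z)^{kp}$.

The requirements on arrows in (i) follow from Lemma \ref{lem:facts}(b). Those on dashed edges follow from Lemma \ref{lem:facts}(c), since $P_{UU}(w)^{-1}P_{UU}(z)^{-\top}$ is diagonal apart from its block on $\{u,v\}$. The matrix $g_{RR}=P_{RR}^*P_{RR}$ is diagonal, which completes (i). The formulas \eqref{eq:gram2} and \eqref{eq:dashed} hold with $\Theta=0$ and $\kappa_i=1$, and the first of them gives (ii). Finally, $BN^{-1}=(1+z)^{3-p}I_2$, so \eqref{eq:dashed} vanishes, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
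(a), (b) The finite sets $\mathcal P(D)$ and $\mathcal P^0(D)$ can be computed from $D$. By Propositions \ref{prop:local} and \ref{prop:global}, applying a decision algorithm to each of their members would decide whether $D$ has an integer zero, which is impossible. By Definition \ref{def:local}(i), all mixed graphs that occur in $\mathcal P^0(D)$ have the form described in (b).

(c) The graph of $\psi$ is recursively enumerable. So there is an integer polynomial $D(x_0,x_1,\dots,x_m)$ such that, for every $k\in\N$, the polynomial $D_k=D(k,\cdot)$ has an integer zero and all its integer zeros satisfy $r_1=\psi(k)$. The binary expansion of $k$ gives a program with $|D_k|=O(\log k)$. Hence, for large $k$, the pairs in $\mathcal P(D_k)$ and $\mathcal P^0(D_k)$ have at most $k$ vertices. By Proposition \ref{prop:global}, some pair in $\mathcal P(D_k)$ is realisable, and every realisation has order at least $\psi(k)^2\ge\psi(k)$. Thus $\pi(k)\ge\psi(k)$. In the same way, Proposition \ref{prop:local} gives $\pi^0(k)\ge\psi(k)$.
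\end{proof}

\end{document}
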